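\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bO}{\mathcal O}
\newcommand{\cK}{\mathcal K}
\newcommand{\br}{\boldsymbol r}
\newcommand{\bn}{\boldsymbol n}
\newcommand{\bs}{\boldsymbol s}
\newcommand{\uin}{\boldsymbol u_{\mathrm{in}}}
\newcommand{\uout}{\boldsymbol u_{\mathrm{out}}}

\title{Square-root memory and polynomial-time likelihoods for Markovian-regime-switching models with independent regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Markovian-regime-switching model with independent regimes, a hidden Markov chain selects which of $M$ independent processes is observed. When $k$ of these are AR(1), the algorithms of Bean, Lewis and Nguyen cost $\bO(M^2T^{k+1}k^k)$ on a series of length $T$. We give forward and backward algorithms with guaranteed relative error $\epsilon$ and cost $\bO(M^2T\min\{\ell^k,(k+1)^\ell\})$. For autoregressive coefficients bounded away from $\pm1$, $\ell=\bO(\sqrt{\log(T/\epsilon)}+\log(2+A))$, where $A$ is the largest standardised observation. The method keeps a counter for each recently visited regime and replaces the other counters by Hermite degrees. We also give a deterministic approximation scheme that is polynomial in $M$, $k$, $T$ and $1/\epsilon$ for data of Gaussian size, and we lower the exponent of exact evaluation from $k+1$ to $k+\frac1{4(k-1)}+o(1)$ for $k\ge2$. Lower bounds show that the square root is optimal.
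\end{abstract}

\noindent\textit{Keywords}: forward-backward algorithm, Markov-switching time series, Mehler's formula, approximation scheme, computational complexity

\section{Introduction}

Markovian-regime-switching (MRS) models describe time series that alternate between several kinds of behaviour \cite{hamilton}. Wholesale electricity prices are a standard example. They revert to a base level on most days and occasionally spike, and after a spike they return almost at once to where they were. This has led to models with \emph{independent regimes} \cite{janczura}, in which each regime is a process of its own that continues to evolve while another is being observed.

Independence makes estimation harder. An observation from an AR(1) regime depends on the previous observation from the same regime, and the time of that observation is hidden. Bean, Lewis and Nguyen \cite{bln} dealt with this by attaching to the hidden chain one counter per AR(1) regime. With $M$ regimes, of which $k$ are AR(1), and observations $x_0,\dots,x_T$, their exact algorithms have complexity $\bO(M^2T^{k+1}k^k)$. They also proposed capping the counters at $D$, which costs $\bO(M^2TD^kk^k)$, and assessed the resulting error by simulation.

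We improve these bounds in three ways. In this summary the autoregressive coefficients are bounded away from $\pm1$, and $A$ is the largest standardised observation. No assumption is made on the transition matrix.

Our main result, Theorem~\ref{thm:main}, is a forward algorithm that reproduces the weight of \emph{every} regime sequence to relative error $\epsilon$, at cost
\[
\bO\big(M^2T\min\{\ell^k,(k+1)^\ell\}\big),\qquad
\ell=\bO\big(\sqrt{\log(T/\epsilon)}+\log(2+A)\big).
\]
For fixed $k$ and data with Gaussian, gamma or log-normal tails, this is $\bO(M^2T\log^{k/2}(T/\epsilon))$. Capped counters need $D$ of order at least $\log(1/\epsilon)$ for the same guarantee, so $D$ is in effect replaced by $\sqrt D$. The cost remains almost linear in $T$ even when $k$ is as large as $\exp(o(\sqrt{\log T}))$.

Second, Theorem~\ref{thm:fptas} removes the exponential dependence on $k$. When $A^2=\bO(\log(MT))$, as for Gaussian data, it computes the likelihood deterministically in time polynomial in $M$, $k$, $T$ and $1/\epsilon$. Third, for exact evaluation with $k\ge2$, Theorem~\ref{thm:exact} replaces $T^{k+1}$ by $T^{k+1/(4(k-1))+o(1)}$.

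After describing the model and earlier work, we construct the forward algorithm in Section~\ref{sec:fwd}, and the backward algorithm and E-step in Section~\ref{sec:bwd}. Sections~\ref{sec:fptas} and~\ref{sec:exact} contain the polynomial-time and exact algorithms. Section~\ref{sec:lower} proves that the exponent $k/2$ is optimal for linear recursions with our guarantee. It also proves that, under the exponential time hypothesis, no algorithm can lower the power of either logarithm in $\ell$ when $k$ is unrestricted. Section~\ref{sec:concl} concludes.

\subsection{The model and its likelihood}

Let $\{R_t\}$ be a Markov chain on $\mathcal S=\{1,\dots,M\}$ with initial distribution $(\pi_j)$ and transition matrix $[p_{ij}]$. Let $1\le k\le M$ and $T\ge1$. For $i\in\mathcal S_{AR}=\{1,\dots,k\}$, let $\{B^i_t\}$ be a stationary Gaussian AR(1) process with mean $\mu_i$, stationary variance $v_i>0$ and coefficient $\phi_i$, where $|\phi_i|\le\rho$ and $0<\rho<1$. For $i>k$, let $\{B_t^i\}$ be i.i.d.\ with any density. All these processes are independent, and we observe $X_t=B_t^{R_t}$.

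Write $g_t(j)$ for the marginal density of $B^j_t$ at $x_t$, and put
\[
z_{t,i}=(x_t-\mu_i)/\sqrt{v_i},\qquad A=\max_{t\le T,\ i\le k}|z_{t,i}|.
\]
Complexity means the number of arithmetic operations, comparisons, and evaluations of elementary functions and densities.

The orthonormal Hermite polynomials are given by $h_0=1$, $h_1(z)=z$ and $\sqrt{n+1}\,h_{n+1}(z)=zh_n(z)-\sqrt n\,h_{n-1}(z)$. Mehler's formula \cite{mehler} states that, for $|c|<1$,
\begin{equation}\label{eq:mehler}
\cK(c;y,z):=\frac1{\sqrt{1-c^2}}\exp\left(\frac{2cyz-c^2(y^2+z^2)}{2(1-c^2)}\right)=\sum_{n\ge0}c^nh_n(y)h_n(z).
\end{equation}
Here and below, $0^0=1$. For $|y|,|z|\le A$ and $|c|\le\rho$ we have
\begin{equation}\label{eq:basic}
|h_n(z)|\le(1+A)^n,\qquad |\log\cK(c;y,z)|\le\frac{(1+A^2)|c|}{1-\rho}.
\end{equation}
The first bound follows by induction from $|h_{n+1}|\le A|h_n|+|h_{n-1}|$. For the second, the exponent in \eqref{eq:mehler} has modulus at most $A^2|c|/(1-|c|)$, and $-\frac12\log(1-c^2)\le|c|/(1-|c|)$.

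The function $\cK(c;y,\cdot)$ is the ratio of the $N(cy,1-c^2)$ density to the $N(0,1)$ density. So the density of $B^i_t$ at $x_t$, given $B^i_s=x_s$ with $s<t$, is $g_t(i)K_i(s,t)$, where
\[
K_i(s,t)=\cK(\phi_i^{t-s};z_{s,i},z_{t,i}).
\]
A \emph{link} of a path $\br=(r_0,\dots,r_T)\in\mathcal S^{T+1}$ is a pair $e=(s,t)$ of successive visits to the same regime $i\in\mathcal S_{AR}$, and we write $K_e=K_i(s,t)$. At most one link starts at any time, and at most one ends. The likelihood is
\begin{equation}\label{eq:L}
L=\sum_{\br}W(\br)K(\br),
\end{equation}
where
\[
W(\br)=\pi_{r_0}g_0(r_0)\prod_{t=1}^Tp_{r_{t-1}r_t}g_t(r_t),\qquad K(\br)=\prod_{\text{links }e}K_e.
\]

\subsection{Existing methods}

Janczura and Weron \cite{janczura} replace the unobserved lagged values by approximate conditional means. Ghahramani and Hinton \cite{gh} treat a related model variationally. Neither method has an error guarantee. The algorithms of \cite{bln} are the best exact ones that we know of. The factor $k^k$ in their bound is inessential, since there are at most $(T+1)^k$ counter vectors, so the quantities to be improved are $T^{k+1}$ and $D^k$. Inference is NP-hard for interleaved hidden Markov models \cite{landwehr} and for general conditionally Gaussian networks \cite{lerner}.

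Several of our tools are borrowed. The counters come from \cite{bln}. Treating nearby interactions directly and distant ones by a series is the principle of the fast multipole method \cite{gr}, and Hermite series are used in the fast Gauss transform \cite{gs}. Hermite functions also appear in Kac's analysis of exponentially decaying interactions \cite{kac}, and filters based on orthogonal expansions are developed in \cite{lototsky,huang}. Bounds of the form $\exp(\widetilde\bO(\sqrt{\log(T/\epsilon)}))$ are known, by another method, for quantum spin chains \cite{kuwahara}. The new elements in Section~\ref{sec:fwd} are a state space that mixes counters with a degree budget shared between regimes, and a relative error bound for each path.

Section~\ref{sec:fptas} uses a form of sequential kernel herding \cite{skh}. The general error bound in \cite{skh} can be exponential in $T$. We find a kernel for which relative errors merely add over time, with constants independent of $k$. Section~\ref{sec:exact} uses rectangular matrix multiplication much as Bringmann and Slusallek \cite{bringmann} do for subgraphs of bounded pathwidth.

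\section{A forward algorithm with square-root memory}\label{sec:fwd}

If a regime has not been visited for $d$ steps, the term of degree $n$ in \eqref{eq:mehler} is of order $\rho^{dn}$. Keeping $d$ counter values and $q$ degrees should therefore give an error of about $\rho^{dq}$, with only about $d+q$ states per regime.

\subsection{The augmented state space}

Fix integers $d>q\ge0$. Each AR(1) regime carries a symbol, which is either a \emph{counter} $\langle m\rangle$ with $1\le m\le d$, or a \emph{degree} $[n]$ with $n\ge0$. Let $\mathcal H$ be the set of $k$-tuples of symbols in which the counters are distinct and the degrees sum to at most $q$. Put $N=|\mathcal H|$.

\begin{lemma}\label{lem:count}
We have $d+q+1\le N\le\min\{(d+q+1)^k,(k+1)^{d+q}\}$.
\end{lemma}
\begin{proof}
Each coordinate has at most $d+q+1$ values, and the first takes all of them when the others are $[0]$. A state is also determined by which regime, if any, holds each of the $d$ counter values, together with a multiset of at most $q$ regimes that records the degrees. There are at most $(k+1)^d$ and $(k+1)^q$ choices for these.
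\end{proof}

At time $t$ the symbol of Regime $i$ makes one of the following moves.
\[
\begin{array}{l|l|l}
&\text{move}&\text{weight}\\\hline
r_t=i&\langle m\rangle\to\langle1\rangle&K_i(t-m,t)\\
&[n]\to\langle1\rangle&h_n(z_{t,i})\\\hline
r_t\ne i&\langle m\rangle\to\langle m+1\rangle,\ m<d&1\\
&\langle d\rangle\to[n],\ n\ge0&\phi_i^{n(d+1)}h_n(z_{t-d,i})\\
&[n]\to[n]&\phi_i^n
\end{array}
\]
Other moves, and moves that refer to a negative time, have weight zero. For $j\in\mathcal S$, let $U_t(j)$ be the $\mathcal H\times\mathcal H$ matrix whose entries are the products of the $k$ weights when $r_t=j$. These entries may be negative. Let the row vector $\uin$ be the indicator of $([0],\dots,[0])$, and let the column vector $\uout$ be the indicator of the states with no positive degree. Define
\begin{equation}\label{eq:product}
\widetilde K(\br)=\uin U_0(r_0)U_1(r_1)\cdots U_T(r_T)\uout.
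\end{equation}
The case $q=0$ is the truncation of \cite{bln}, with $D=d+1$.

Call a link $e=(s,t)$ \emph{long} if $t-s>d$, and \emph{short} otherwise. A long link is \emph{open} at the times $u$ with $s+d\le u<t$. If it belongs to Regime $i$, put
\[
a_e(n)=\phi_i^{n(t-s)}h_n(z_{s,i})h_n(z_{t,i}),
\]
so that $K_e=\sum_na_e(n)$. An assignment of degrees $n_e\ge0$ to the long links is \emph{admissible at $u$} if the degrees of the links open at $u$ sum to at most $q$.

\begin{lemma}\label{lem:expand}
For every path $\br$,
\[
\widetilde K(\br)=\prod_{e\text{ short}}K_e\ \sum_{(n_e)}\ \prod_{e\text{ long}}a_e(n_e),
\]
where the sum is over the assignments that are admissible at all times.
\end{lemma}
\begin{proof}
Expand \eqref{eq:product} as a sum over sequences of states, and follow Regime $i$. Its symbol is $[0]$ until the first visit, and the weights up to and including that visit are $1$. Along a short link the moves are forced and contribute $K_e$.

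Along a long link $(s,t)$ the only choice is the degree $n$ taken at time $s+d$. This degree is held after each of the times at which the link is open. The weights multiply to
\[
\phi_i^{n(d+1)}h_n(z_{s,i})\cdot\phi_i^{n(t-s-d-1)}\cdot h_n(z_{t,i})=a_e(n).
\]
A positive degree taken after the last visit persists until time $T$ and is removed by $\uout$. So the moves after the last visit contribute $1$.

The counters are automatically distinct, because only one regime is visited at a time. Hence remaining in $\mathcal H$ is the same as admissibility.
\end{proof}

\subsection{The error along a path}

The absolute values of the terms in Lemma~\ref{lem:expand} can sum to an exponentially large multiple of $K(\br)$. We therefore impose the constraints one time step after another, and use a weighted norm that contracts as the open links approach their ends.

\begin{lemma}\label{lem:error}
Let $\delta=6(1+A)^2\rho^d/(1-\rho)$, and suppose that $T\delta^{q+1}\le1$. Then, for every path $\br$,
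\[
\big|\widetilde K(\br)/K(\br)-1\big|\le T\delta^{q+1}.
\]
\end{lemma}
\begin{proof}
Note that $\delta\le1$, and put $\gamma=(1-\rho)/6$. For a long link $e=(s,t)$, \eqref{eq:basic} gives $|a_e(n)|\le(\gamma\delta\rho^{t-s-d})^n$. As $a_e(0)=1$, it follows that $K_e\ge(1-2\gamma)/(1-\gamma)$. Thus $\nu_e(n)=a_e(n)/K_e$ satisfies $\sum_n\nu_e(n)=1$ and
\begin{equation}\label{eq:nu}
\sum_{n\ge0}\frac{|\nu_e(n)|}{(\delta\rho^{t-s-d})^n}\le\frac1{1-2\gamma},\qquad
\sum_{n\ge1}\frac{|\nu_e(n)|}{(\delta\rho^{t-s-d})^n}\le\frac\gamma{1-2\gamma}.
\end{equation}

Let $\bn$ assign degrees to the links open at time $u$, and let $|\bn|$ be their sum. Consider the assignments to all long links with $s+d\le u$ that extend $\bn$ and are admissible at times $0,\dots,u$. Define $y_u(\bn)$ as the sum of $\prod_e\nu_e(n_e)$ over these assignments, and put $Z_u=\sum_{\bn}y_u(\bn)$. Then $Z_0=1$, and $Z_T=\widetilde K(\br)/K(\br)$ by Lemma~\ref{lem:expand}. Define
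\[
\Omega_u(\bn)=\prod_{e=(s,t)}(\delta\rho^{t-u})^{-n_e}\ge\delta^{-|\bn|},\qquad
\|y\|_u=\sum_{\bn\ne\boldsymbol0}\Omega_u(\bn)|y(\bn)|,
\]
the product being over the links to which $\bn$ assigns a degree. We show by induction that
\begin{equation}\label{eq:induct}
|Z_u-1|\le u\delta^{q+1}\quad\text{and}\quad\|y_u\|_u\le1.
\end{equation}
This holds at $u=0$, when no link is open. Assume it at $u-1$, so that $|Z_{u-1}|\le2$. We obtain $y_u$ from $y_{u-1}$ in three steps.

First, sum out the degree of the long link that ends at $u$, if there is one. The result $y'$ has total $Z_{u-1}$. If $\bn$ restricts to $\bn'\ne\boldsymbol0$ on the remaining links, then
\[
\Omega_u(\bn')=\rho^{|\bn'|}\Omega_{u-1}(\bn')\le\rho\,\Omega_{u-1}(\bn).
\]
Hence $\|y'\|_u\le\rho$ and $|y'(\boldsymbol0)|\le|Z_{u-1}|+\|y'\|_u\le3$.

Second, if a long link $e$ starts at $u-d$, put $y''(\bn',n)=y'(\bn')\nu_e(n)$. Otherwise put $y''=y'$. The total is unchanged. Apply the first bound in \eqref{eq:nu} when $\bn'\ne\boldsymbol0$ and the second when $\bn'=\boldsymbol0$. This gives
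\[
\|y''\|_u\le\frac{\rho+3\gamma}{1-2\gamma}=\frac{1-3\gamma}{1-2\gamma}\le1-\gamma.
\]

Third, set to zero the entries with $|\bn|>q$, which yields $y_u$. This does not increase $\|\cdot\|_u$, and it changes the total by at most $\delta^{q+1}\|y''\|_u\le\delta^{q+1}$. So \eqref{eq:induct} holds at $u$.
\end{proof}

\subsection{Constructing the forward algorithm}

\begin{lemma}[A forward algorithm]\label{lem:fwd}
For $j\in\mathcal S$ define row vectors by $\alpha_0(j)=\pi_jg_0(j)\uin U_0(j)$ and
\begin{equation}\label{eq:fwd}
\alpha_t(j)=g_t(j)\Big(\sum_{i\in\mathcal S}p_{ij}\alpha_{t-1}(i)\Big)U_t(j),\qquad t=1,\dots,T.
\end{equation}
Then $\widetilde L:=\sum_j\alpha_T(j)\uout$ equals $\sum_{\br}W(\br)\widetilde K(\br)$. The complexity is $\bO(M^2TN)$.
\end{lemma}
\begin{proof}
The identity follows by expanding the sums over $i$. Those sums cost $\bO(M^2N)$ for each $t$.

A row of $U_t(j)$ has at most one nonzero entry unless its state contains $\langle d\rangle$, in which case it has at most $q+1\le d$. Permuting the counter values maps $\mathcal H$ to itself, and each state uses at most $k$ of them. So at most $kN/d$ states contain $\langle d\rangle$, and $U_t(j)$ has at most $(k+1)N$ nonzero entries.

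Each entry is a product of at most three numbers. One collects the weights $\phi_i^n$ and does not depend on $t$; all such numbers are found once, in $\bO(kMN)$ operations. The other two are the weights of the visited regime and of the regime leaving $\langle d\rangle$. These can be tabulated in $\bO(k(d+q))=\bO(kN)$ operations for each $t$. As $k\le M$, each time step costs $\bO(M^2N)$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $0<\epsilon\le1/2$ and $\lambda=\log(1/\rho)$, and put
\[
d_0=\left\lceil\frac1\lambda\log\frac{6(1+A)^2}{1-\rho}\right\rceil,\qquad
b=\left\lceil\sqrt{\frac{\log(T/\epsilon)}\lambda}\right\rceil,\qquad \ell=d_0+2b.
\]
Take $d=d_0+b$ and $q=b-1$. Then, for every data set and every transition matrix,
\begin{equation}\label{eq:guarantee}
|\widetilde K(\br)-K(\br)|\le\epsilon K(\br)\quad\text{for all }\br\in\mathcal S^{T+1}.
\end{equation}
In particular $|\widetilde L-L|\le\epsilon L$. The forward algorithm has complexity
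\[
\bO\big(M^2T\min\{\ell^k,(k+1)^\ell\}\big),
\]
with an absolute implied constant.
\end{theorem}
\begin{proof}
We have $\delta\le\rho^b$, so $T\delta^{q+1}\le T\rho^{b^2}\le\epsilon$. Lemma~\ref{lem:error} gives \eqref{eq:guarantee}, and the bound on $\widetilde L$ follows because $W\ge0$. Since $d+q+1=\ell$, Lemmas~\ref{lem:count} and~\ref{lem:fwd} give the complexity.
\end{proof}

\begin{corollary}
Let the data come from a fixed model whose i.i.d.\ regimes are Gaussian, gamma or log-normal, possibly shifted or reflected. Let the likelihood be evaluated with $\rho$ fixed and with each $(\mu_i,v_i)$ in a fixed compact subset of $\mathbb R\times(0,\infty)$. With probability at least $1-1/T$, the complexity is $\bO(M^2T\log^{k/2}(T/\epsilon))$ for fixed $k$, and $M^2T(k+1)^{\bO(\sqrt{\log(T/\epsilon)})}$ uniformly in $k$.
\end{corollary}
\begin{proof}
There are $C,c>0$ with $\mathbb P(|X_t|>y)\le C\exp(-c\log^2y)$ for all $t$ and $y\ge1$. For $T\ge2$, a union bound gives $\log(2+A)=\bO(\sqrt{\log T})$ with the stated probability. Then $\ell=\bO(\sqrt{\log(T/\epsilon)})$.
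\end{proof}

\paragraph{Remark 2.1: Rounding}
The negative entries do not call for high precision. Suppose that every entry of every $U_u(r_u)$ has relative error at most $\eta\le\gamma/6$. In the proof of Lemma~\ref{lem:error}, this adds to $y''$ a function whose $\Omega_u$-weighted absolute sum, including $\bn=\boldsymbol0$, is at most
\[
\eta\,\frac{|y_{u-1}(\boldsymbol0)|+\|y_{u-1}\|_{u-1}}{1-2\gamma}\le6\eta\le\gamma.
\]
The induction then gives the error bound $T\delta^{q+1}+6(T+1)\eta$, provided this is at most $1$. On each path, floating-point evaluation of \eqref{eq:fwd} acts as such a perturbation, with $\eta$ of order $M+N$ times the unit roundoff. So $\bO(\log(TMN/(\epsilon(1-\rho))))$ significant bits suffice for the coefficients and the arithmetic.

\section{A backward algorithm and the E-step}\label{sec:bwd}

Assume that $L>0$, and choose $d$ and $q$ as in Theorem~\ref{thm:main}. By \eqref{eq:guarantee}, $\widetilde{\mathbb P}(\br)=W(\br)\widetilde K(\br)/\widetilde L$ is a probability distribution. It gives every event its posterior probability to within relative error $2\epsilon/(1-\epsilon)\le4\epsilon$.

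\begin{lemma}[A backward algorithm]
Put $\beta_T(j)=\uout$ and $\beta_{t-1}(i)=\sum_jp_{ij}g_t(j)U_t(j)\beta_t(j)$. Then
\begin{align*}
\widetilde{\mathbb P}(R_t=j)&=\alpha_t(j)\beta_t(j)/\widetilde L,\\
\widetilde{\mathbb P}(R_{t-1}=i,R_t=j)&=p_{ij}g_t(j)\,\alpha_{t-1}(i)U_t(j)\beta_t(j)/\widetilde L.
\end{align*}
All of these are obtained in $\bO(M^2TN)$ operations. For any $D\ge1$, the probabilities that $(s,t)$ is a link of Regime $i$, for all $i\le k$ and $t-s\le D$, are obtained in $\bO(kDM^2TN)$ operations.
\end{lemma}
\begin{proof}
Expanding each numerator gives the sum of $W\widetilde K$ over the paths in the event. For each $t$, the vectors $U_t(j)\beta_t(j)$ cost $\bO(M^2N)$ as in Lemma~\ref{lem:fwd}, and so do the sums and inner products.

For the links, fix $i$ and $s$. Restart \eqref{eq:fwd} at time $s$, keeping $\alpha_s(i)$ and setting the other $M-1$ vectors to zero. At each $t\le\min(s+D,T)$ after $s$, multiply the new vector for Regime $i$ by $\beta_t(i)$, record the result, and set that vector to zero. The recorded number is the sum of $W\widetilde K$ over the paths that visit $i$ at $s$ and next at $t$. This costs $\bO(DM^2N)$ for each of the $kT$ pairs $(i,s)$.
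\end{proof}

These probabilities give the E-step. Let primes denote quantities at a candidate parameter $\boldsymbol\theta'$ with $|\phi_i'|\le\rho$. By \eqref{eq:L}, the EM objective is
\[
\mathbb E[\log W'(\boldsymbol R)\mid\boldsymbol x_{0:T}]
+\sum_{i\le k}\sum_{s<t}\mathbb P\big((s,t)\text{ is a link of }i\mid\boldsymbol x_{0:T}\big)\log K_i'(s,t).
\]
The first term needs only the smoothed probabilities of regimes and transitions. A path has at most $T$ links, so by \eqref{eq:basic} the terms with $t-s>D$ contribute at most $T(1+A'^2)\rho^{D+1}/(1-\rho)$ in modulus. For fixed $\rho$, this is at most $\epsilon$ with $D=\bO(\log(T(1+A')/\epsilon))$. The E-step thus costs $\bO(kD)$ forward passes, for a logarithmic $D$. Formulae for the M-step are given in \cite{bln}.

\section{A polynomial-time algorithm for many regimes}\label{sec:fptas}

We now approximate $L$ without approximating each path. Fix integers $d,n\ge1$, and put
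\[
\Lambda=(1+A^2)\rho^{d+1}/(1-\rho)^2.
\]
Attach the factors $p_{r_{t-1}r_t}$, $g_t(r_t)$ and $K_i(s,t)$ in \eqref{eq:L} to time $t$. For a partial path $\xi=(r_0,\dots,r_t)$, let $F_t(\xi)$ be the sum, over its continuations, of the product of the factors attached to times after $t$. A \emph{group} is a list of partial paths of the same length that agree at all times in $(t-d,t]$.

The next lemma compresses a group without evaluating $F_t$. Its bound is independent of $k$ because different regimes were last visited at different times. The greedy selection is the Maurey--Jones--Barron argument \cite{barron}.

\begin{lemma}\label{lem:herd}
Let $\varpi$ be a probability distribution on a group of size $n'$, and put $\overline F=\sum_\xi\varpi(\xi)F_t(\xi)$. Given the last-visit times of the members, one can find members $\xi_1,\dots,\xi_n$, with repetition allowed, such that
\[
\Big|\frac1n\sum_{l=1}^nF_t(\xi_l)-\overline F\Big|\le\frac{e^{2\Lambda}}{\sqrt n}\,\overline F.
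\]
This takes $\bO(kn'^2+nn')$ operations.
\end{lemma}
\begin{proof}
Let $J$ be the set of AR(1) regimes that the group does not visit in $(t-d,t]$. For $i\in J$, write the last visit of $\xi$ to $i$ as $s_i=t-d-a_i$, and the first visit of a continuation $\zeta$ as $\tau_i=t+1+b_i$. The $a_i$ that are defined are distinct nonnegative integers, and so are the $b_i$. We have
\begin{equation}\label{eq:mixture}
F_t(\xi)=\sum_\zeta C(\zeta)\prod_{i\in J}K_i(s_i,\tau_i),
\end{equation}
where $C(\zeta)\ge0$ is the same for the whole group, and a factor is $1$ if either visit is missing.

Define sequences indexed by $m\ge0$,
\[
\psi_i(m)=\big(\rho^{(d+1)/2}\phi_i^{a_i}\big)^mh_m(z_{s_i,i}),\qquad
\chi_i(m)=\big(\rho^{-(d+1)/2}\phi_i^{d+1+b_i}\big)^mh_m(z_{\tau_i,i}),
\]
and use $(1,0,0,\dots)$ for a missing visit. Put $\Psi_\xi=\bigotimes_{i\in J}\psi_i$ and $\Phi_\zeta=\bigotimes_{i\in J}\chi_i$. By \eqref{eq:mehler}, the product in \eqref{eq:mixture} is the $\ell^2$ inner product $\langle\Psi_\xi,\Phi_\zeta\rangle$.

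The numbers $\|\psi_i\|^2$ and $\langle\psi_i,\chi_i\rangle$ are $1$ or values of $\cK$ with $|c|\le\rho^{d+1+a_i}$. Likewise $\|\chi_i\|^2$ is $1$ or a value with $|c|\le\rho^{d+1+b_i}$. Both $\sum_i\rho^{a_i}$ and $\sum_i\rho^{b_i}$ are at most $1/(1-\rho)$. So \eqref{eq:basic} gives
\begin{equation}\label{eq:norms}
\|\Psi_\xi\|^2\le e^\Lambda,\qquad\|\Phi_\zeta\|^2\le e^\Lambda,\qquad\langle\Psi_\xi,\Phi_\zeta\rangle\ge e^{-\Lambda}.
\end{equation}

Let $\overline\Psi=\sum_\xi\varpi(\xi)\Psi_\xi$ and $S_0=0$. Choose $\xi_l$ to minimise the norm of $S_l=S_{l-1}+\Psi_{\xi_l}-\overline\Psi$. If $\xi_l$ were drawn from $\varpi$, the mean of $\|S_l\|^2$ would be at most $\|S_{l-1}\|^2+e^\Lambda$. Hence $\|S_n\|^2\le ne^\Lambda$. By \eqref{eq:norms}, for every $\zeta$,
\[
|\langle S_n/n,\Phi_\zeta\rangle|\le e^\Lambda n^{-1/2}\le e^{2\Lambda}n^{-1/2}\langle\overline\Psi,\Phi_\zeta\rangle.
\]
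Multiplying by $C(\zeta)$ and summing proves the error bound.

By \eqref{eq:mehler}, each $\langle\Psi_\xi,\Psi_{\xi'}\rangle$ is a product of at most $k$ values of $\cK$. So the Gram matrix of the vectors $\Psi_\xi-\overline\Psi$ costs $\bO(kn'^2)$. If we maintain their inner products with $S_l$, each selection costs $\bO(n')$.
\end{proof}

\begin{theorem}\label{thm:fptas}
For every $d\ge1$ and $0<\epsilon\le1/2$, a deterministic algorithm computes $L$ to relative error $\epsilon$ with complexity $\bO(kM^{d+2}e^{8\Lambda}T^5\epsilon^{-4})$. For fixed $\rho$, this gives
\begin{enumerate}
\item[(i)] complexity polynomial in $M$, $T$ and $1/\epsilon$, with degree independent of $k$, whenever $A^2=\bO(\log(MT))$;
\item[(ii)] complexity $\bO(M^{C\log(2+A)}T^5\epsilon^{-4})$ for arbitrary data, where $C$ depends only on $\rho$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $n=\lceil(2Te^{2\Lambda}/\epsilon)^2\rceil$. We maintain a list of partial paths with masses $m(\xi)\ge0$, storing only their last $d$ regimes and their last-visit times. At time $0$ the list holds each $j\in\mathcal S$ with mass $\pi_jg_0(j)$.

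At time $t\ge1$, extend every member in all $M$ ways, multiplying its mass by the factors attached to $t$. Divide the list into groups according to the last $d$ regimes, and discard groups of mass zero. Replace each remaining group by the $n$ members given by Lemma~\ref{lem:herd} for its normalised masses, and share its mass equally among them. At time $T$, return the total mass.

The quantity $\sum_\xi m(\xi)F_t(\xi)$ equals $L$ at the start. It equals the output at the end, since $F_T=1$. Extension leaves it unchanged, and each of the $T$ compressions multiplies it by a factor within $\epsilon/(2T)$ of $1$. The product of these factors lies in $[1-\epsilon,1+\epsilon]$.

There are at most $M^d$ groups at each time. Each is formed from at most $M$ earlier groups, so $n'\le Mn$. The total cost is $\bO(TM^d\cdot kM^2n^2)$, as claimed. For (i), take $d=1$ and recall that $k\le M$. For (ii), take the least $d\ge1$ with $\Lambda\le1$.
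\end{proof}

Suppose that all regimes are Gaussian, with true and candidate means and variances in a fixed compact subset of $\mathbb R\times(0,\infty)$. A union bound then shows that the condition in (i) holds with probability at least $1-1/T$, however many regimes there are. The proof also allows any of the $g_t(j)$ to be set to zero. Each smoothed probability of a regime, transition or link is therefore a ratio of two outputs, with relative error at most $4\epsilon$.

\section{A faster exact algorithm}\label{sec:exact}

For $k\ge2$, let $\omega_k\ge k$ be the exponent of multiplying an $n^{k-1}\times n$ matrix by an $n\times n$ matrix. Thus this product takes $\bO(n^{\omega_k+\eta})$ operations for each $\eta>0$. The rectangular extension of the bound $\omega_2\le9/4$ of \cite{openai} gives, over every field,
\[
\omega_k\le k+\frac1{4(k-1)};
\]
see \cite{uznanski} and \cite[Theorem~1.2]{amanov}.

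\begin{theorem}\label{thm:exact}
Fix $k\ge2$ and $\eta>0$. The likelihood, and the smoothed probabilities of all regimes, transitions and links, can be computed exactly with complexity $\bO(M^2T^2+T^{\omega_k+\eta})$. The bound does not depend on $\rho$ or $A$.
\end{theorem}
\begin{proof}
For $i,j\le k$ and $u<t$, let $G_{ij}(u,t)$ be the sum of $\prod_{v=u+1}^tp_{r_{v-1}r_v}g_v(r_v)$ over the sequences with $r_u=i$, $r_t=j$ and only i.i.d.\ regimes between. Let $E_i(u)$ be the corresponding sum over sequences that use only i.i.d.\ regimes at times $u+1,\dots,T$. Include a starting state $i=0$ at time $u=-1$, with $p_{0j}=\pi_j$. One ordinary forward recursion from each pair $(i,u)$ gives all these numbers in $\bO(M^2T^2)$ operations. Put $K_j(-1,t)=1$.

Let $\bs\in\{-1,\dots,T\}^k$ be a vector of last-visit times, where $-1$ means no visit. Let $u(\bs)$ be its largest entry and $i(\bs)$ the position of that entry. Let $a(\bs)$ be the total weight of the partial paths up to time $u(\bs)$ with these last-visit times. It is zero if two nonnegative entries coincide. For $\bs=(-1,\dots,-1)$, put $a(\bs)=1$ and $i(\bs)=0$. Then
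\[
L=\sum_{\bs}a(\bs)E_{i(\bs)}(u(\bs)).
\]
Write $\bs=(\bs_{-j},s_j)$. Conditioning on the preceding visit to $\mathcal S_{AR}$ gives, for $t>\max\bs_{-j}$,
\begin{equation}\label{eq:exact}
a(\bs_{-j},t)=\sum_{s_j<t}a(\bs)\,G_{i(\bs)j}(u(\bs),t)\,K_j(s_j,t).
\end{equation}

First add the $\bO(T)$ terms of \eqref{eq:exact} with $u(\bs)=-1$. Pad the time range to a power of two, and process a dyadic interval recursively as follows. Process its left half $I$, add all terms with $u(\bs)\in I$ and $t$ in its right half $I'$, and then process $I'$. Every term is added once, and each $a(\bs)$ is complete before it is used.

Let $|I|=|I'|=b$, and fix $j$. The terms with $i(\bs)=j$ have $s_j\in I$. They form the product of an $\bO(T^{k-1})\times b$ matrix, with rows indexed by $\bs_{-j}$ and entries $a(\bs)\mathbb I(s_j>\max\bs_{-j})$, and the $b\times b$ matrix $[G_{jj}(s_j,t)K_j(s_j,t)]$.

In the other terms $\max\bs_{-j}\in I$, and the factor $G$ does not depend on $s_j$, so it can be applied afterwards. They form the product of an $\bO(bT^{k-2})\times\bO(T)$ matrix, with entries $a(\bs)\mathbb I(s_j<\max\bs_{-j})$, and the $\bO(T)\times b$ matrix $[K_j(s_j,t)]$.

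Each of the two products splits into $\bO((T/b)^{k-1})$ products of a $b^{k-1}\times b$ matrix and a $b\times b$ matrix. There are $\bO(T/b)$ intervals of length $b$. Summing over powers of two, the total cost is
\[
\sum_b\bO\big((T/b)^kb^{\omega_k+\eta}\big)=\bO(T^{\omega_k+\eta}).
\]

Finally, regard the $g_t(j)$, the $K_i(s,t)$ and a separate copy of $p_{ij}$ for each time as indeterminates. We have built an arithmetic circuit for the multilinear polynomial $L$. The posterior probability that the path uses a factor $y$ is $(y/L)\,\partial L/\partial y$. By the Baur--Strassen theorem \cite{baur}, all partial derivatives of a circuit can be computed within a constant multiple of its size.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{A fixed number of regimes}

The next result shows that the order $\log^{k/2}(1/\epsilon)$ of our state space is optimal when $e^{-T^2}\le\epsilon\le1/T$.

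\begin{theorem}
Fix $k<M$ and $\rho$. Let $\phi_i=\rho$ for all $i$, let $A=0$, and let $0<\epsilon\le1/2$. Suppose that some real $N\times N$ matrices $U_t(j)$ and vectors $\uin,\uout$ give a product \eqref{eq:product} that satisfies \eqref{eq:guarantee}. Then
\[
N\ge c\min\big\{T,\sqrt{\log(1/\epsilon)}\big\}^k,
\]
where $c>0$ depends only on $k$ and $\rho$.
\end{theorem}
\begin{proof}
Let $n\ge1$ with $2kn\le T+1$. For $\boldsymbol u,\boldsymbol v\in\{0,\dots,n-1\}^k$, take the path that visits each $i\le k$ at times $kn-ku_i-i$ and $kn+kv_i+i-1$, and is otherwise in Regime $M$. Cutting \eqref{eq:product} just before time $kn$ shows that the values of $\widetilde K$ on these paths form a matrix, indexed by $(\boldsymbol u,\boldsymbol v)$, of rank at most $N$.

The values of $K$ form the matrix $H=H_1\otimes\dots\otimes H_k$, where, with $\xi=\rho^{2k}$,
\[
H_i(u,v)=(1-\rho^{4i-2}\xi^{u+v})^{-1/2}=\sum_{l\ge0}\binom{2l}l4^{-l}\rho^{(4i-2)l}\,\xi^{lu}\xi^{lv}.
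\]
The coefficient of $\xi^{lu}\xi^{lv}$ is at least $(\xi^2/2)^l$. So $H_i-(\xi^2/2)^nV^{\mathsf T}V$ is positive semidefinite, where $V=[\xi^{lu}]_{0\le l,u<n}$.

The entries of $V^{-1}$ are coefficients of Lagrange polynomials whose nodes lie in $(0,1]$ and are at least $(1-\xi)\xi^n$ apart. They are therefore at most $2^n((1-\xi)\xi^n)^{-n}$ in modulus. It follows that the least eigenvalue of $H$ is at least $e^{-Cn^2}$, with $C=C(k,\rho)$.

By \eqref{eq:guarantee}, the two matrices differ by at most $\epsilon n^k(1-\rho^2)^{-k/2}$ in operator norm. Hence $N\ge n^k$ whenever $\epsilon\le e^{-C'n^2}$, for a suitable $C'=C'(k,\rho)$. Take the largest $n$ that meets both conditions. If there is none, the claim follows from $N\ge1$.
\end{proof}

In the same example, a path with a single link, of length $D$, has $K\ge1+\rho^{2D}/2$. Capped counters replace this by $1$. So, unless $D>T$, they need $D$ of order at least $\log(1/\epsilon)$ to satisfy \eqref{eq:guarantee}, and hence order $\log^k(1/\epsilon)$ states.

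\subsection{An unrestricted number of regimes}

We now consider arbitrary deterministic algorithms, with time measured in bit operations. The input has length $I$ and consists of rational data and parameters, with i.i.d.\ regimes uniform on intervals. The output is $\log\widetilde L$ for some $\widetilde L$ with $|\widetilde L-L|\le\epsilon L$.

We use three standard facts. Counting the proper 3-colourings of a graph is \#P-hard \cite{linial}. The exponential time hypothesis (ETH) implies that 3-colourability of a graph with $m$ edges cannot be decided in time $2^{o(m)}$ \cite{ipz}. Unless $\mathrm{FPT}=\mathrm{W}[1]$, a clique of size $j$ in a graph with $s$ vertices cannot be detected in time $f(j)s^{\bO(1)}$ for any computable $f$ \cite{cygan}.

\begin{theorem}
Let $\rho=1/2$.
\begin{enumerate}
\item[(i)] For inputs with $A\le1$, running time polynomial in $I$ and $\log(1/\epsilon)$ implies that every \#P function is computable in polynomial time. Running time $I^{\bO(\log^c(1/\epsilon))}$ with $c<1/2$ contradicts ETH.
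\item[(ii)] For $\epsilon=1/2$, running time polynomial in $I$ and $A$ implies $\mathrm{FPT}=\mathrm{W}[1]$. Running time $I^{\bO(\log^c(2+A))}$ with $c<1$ contradicts ETH.
\end{enumerate}
\end{theorem}
\begin{proof}
Consider a system of $m$ nonempty constraints, each on two variables, over an alphabet of size $s\ge2$, in which every variable occurs. For each constraint on $(u,v)$ write down four slots $u,u,v,v$. This gives a row of $2n$ slots, where $n=2m$, with values $y_1,\dots,y_{2n}$.

Within each block of four, require the first two values to be equal, the middle two to satisfy the constraint, and the last two to be equal. Call $y$ \emph{valid} if it meets these conditions. Each condition concerns two neighbouring slots. Now match the second slot of each occurrence of a variable with the first slot of its next occurrence, cyclically. This is a perfect matching with $n$ pairs. Solutions of the system correspond bijectively to valid $y$ that agree on every pair.

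Let $e(l)$ be the pair containing slot $l$. The model has three kinds of regime:
\begin{itemize}
\item for each pair $e$ and letter $a$, an AR(1) regime $(e,a)$ with mean $0$, variance $1$ and coefficient $\phi_e$;
\item for each slot $l$ and letter $a$, an i.i.d.\ regime $(l,a)$, uniform on the interval of length $1/(2n)$ centred at $l/(2n)$;
\item an absorbing i.i.d.\ regime, uniform on $[-2,-1]$.
\end{itemize}
Thus $M=3ns+1$. Give probability $1/M$ to each initial state $(1,a)$ and to each transition $(l,a)\to(e(l),a)$. Do the same for each transition $(e(l),a)\to(l+1,b)$ for which $(y_l,y_{l+1})=(a,b)$ is allowed. All remaining probability goes to the absorbing regime. Take $T=4n-1$, $x_{2l-2}=l/(2n)$ and $x_{2l-1}=z\ge0$.

A path of positive weight avoids the absorbing regime, so it alternates between i.i.d.\ and AR(1) regimes. The data force it to be in $(l,y_l)$ at time $2l-2$ and in $(e(l),y_l)$ at time $2l-1$, for some valid $y$. All such paths have the same known value $W_0$ of $W$. A pair $e=\{l,l'\}$ gives a link, of length $m_e=2|l-l'|\le T$, exactly when $y_l=y_{l'}$. Therefore
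\begin{equation}\label{eq:reduction}
\frac L{W_0}=\sum_{y\text{ valid}}\ \prod_{e:\ y\text{ agrees on }e}\kappa_e,\qquad\kappa_e=\cK(\phi_e^{m_e};z,z).
\end{equation}

For (i) we use interpolation, as in \cite{valiant}. Take $z=0$, so that $A=1$, and put $\zeta=4^{-T}/(2n)$. For $\kappa=1+j\zeta$ with $0\le j\le n$, choose $\phi_e=(1-\kappa^{-2})^{1/(2m_e)}$. This is at most $1/2$, because $1-\kappa^{-2}\le4^{-T}$. Every $\kappa_e$ then equals $\kappa$. So \eqref{eq:reduction} is the value at $\kappa$ of a polynomial of degree at most $n$, whose coefficient of $\kappa^n$ is the number $Z$ of solutions. These $n+1$ values are at most $2^ns^{2n}$, and their $n$th difference is $n!\,\zeta^nZ$.

Let $\epsilon=\zeta^n/(8\cdot4^ns^{2n})$, and round each $\phi_e$ down to a nonnegative rational within $\epsilon/n$. This changes $\log L$ by at most $\epsilon$, since $|\partial\log\kappa_e/\partial\phi_e|\le1$ on $[0,1/2]$. The algorithm then gives each value to relative error $3\epsilon$. The $n$th difference is obtained to within $3\epsilon\,4^ns^{2n}<\zeta^n/2$, which determines $Z$.

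For 3-colouring, $I$ is polynomial in $m$ and $\log(1/\epsilon)=\bO(m^2)$. The two running times in (i) become $m^{\bO(1)}$ and $\exp(\bO(m^{2c}\log m))=2^{o(m)}$.

For (ii), take $\phi_e=1/2$, and let $z$ be the least positive integer with $z^2\ge2^{T+1}\lceil\log_2(4s^{2n})\rceil$. By \eqref{eq:mehler}, $\kappa_e\ge\exp(2^{-T-1}z^2)\ge4s^{2n}$. By \eqref{eq:reduction}, $L/(W_0\prod_e\kappa_e)$ is at least $1$ if the system has a solution, and at most $1/4$ otherwise. Relative error $1/2$ separates these cases.

Here $I$ is polynomial in $m$ and $s$, and $A=2^{\bO(m)}\sqrt{\log s}$. Detecting a clique of size $j$ is a system with $m=\binom j2$, which gives the first claim. For 3-colouring, $\log A=\bO(m)$, which gives the second.
\end{proof}

\section{Conclusions}\label{sec:concl}

Replacing old counters by Hermite degrees gives forward and backward algorithms whose accuracy is governed by the product of two memory parameters, while their cost is governed by the sum. For fixed $k$ and the distributions used in electricity price models, the likelihood is obtained to relative error $\epsilon$ in $\bO(M^2T\log^{k/2}(T/\epsilon))$ operations. No linear recursion with the same guarantee on paths has a state space with a smaller exponent. For data of Gaussian size, the likelihood can also be approximated in time polynomial in the number of regimes, although computing it to a prescribed number of digits is \#P-hard.

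These results are theoretical, and we have not tested the algorithms numerically. The approximate methods become more expensive as $\rho$ approaches $1$. The high degree in Theorem~\ref{thm:fptas} and the fast matrix multiplication in Theorem~\ref{thm:exact} make those two algorithms mainly of asymptotic interest. For $k=1$ we have not improved the exact cost $\bO(M^2T^2)$, and we do not know whether exact evaluation is possible with an exponent below $k$.

\begin{thebibliography}{99}
\bibitem{amanov} A. Amanov, M. van den Berg and J. Zuiddam. Multiplying matrices via polynomials: exposition and barriers. arXiv:2610.30054, 2026.
\bibitem{barron} A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory} 39, 1993.
\bibitem{baur} W. Baur and V. Strassen. The complexity of partial derivatives. \emph{Theoret. Comput. Sci.} 22, 1983.
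\bibitem{bln} N. Bean, A. Lewis and G. T. Nguyen. Estimation of Markovian-regime-switching models with independent regimes. arXiv:1906.07957, 2019.
\bibitem{bringmann} K. Bringmann and J. Slusallek. Current algorithms for detecting subgraphs of bounded treewidth are probably optimal. arXiv:2105.05062, 2021.
\bibitem{cygan} M. Cygan et al. \emph{Parameterized Algorithms}. Springer, 2015.
\bibitem{gh} Z. Ghahramani and G. E. Hinton. Variational learning for switching state-space models. \emph{Neural Computation} 12, 2000.
\bibitem{gr} L. Greengard and V. Rokhlin. A fast algorithm for particle simulations. \emph{J. Comput. Phys.} 73, 1987.
\bibitem{gs} L. Greengard and J. Strain. The fast Gauss transform. \emph{SIAM J. Sci. Statist. Comput.} 12, 1991.
\bibitem{hamilton} J. D. Hamilton. A new approach to the economic analysis of nonstationary time series and the business cycle. \emph{Econometrica} 57, 1989.
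\bibitem{huang} Y. Huang, C. Li and Q. Yao. Estimation and inference for latent Markov models by Fourier recursions. arXiv:2609.07392, 2026.
\bibitem{ipz} R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? \emph{J. Comput. System Sci.} 63, 2001.
\bibitem{janczura} J. Janczura and R. Weron. Efficient estimation of Markov regime-switching models: an application to electricity spot prices. \emph{AStA Adv. Stat. Anal.} 96, 2012.
\bibitem{kac} M. Kac. On the partition function of a one-dimensional gas. \emph{Phys. Fluids} 2, 1959.
\bibitem{kuwahara} T. Kuwahara, \'A. M. Alhambra and A. Anshu. Improved thermal area law and quasi-linear time algorithm for quantum Gibbs states. arXiv:2007.11174, 2020.
\bibitem{skh} S. Lacoste-Julien, F. Lindsten and F. Bach. Sequential kernel herding: Frank-Wolfe optimization for particle filtering. \emph{AISTATS}, 2015.
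\bibitem{landwehr} N. Landwehr. Modeling interleaved hidden processes. \emph{ICML}, 2008.
\bibitem{lerner} U. Lerner and R. Parr. Inference in hybrid networks: theoretical limits and practical algorithms. \emph{UAI}, 2001.
\bibitem{linial} N. Linial. Hard enumeration problems in geometry and combinatorics. \emph{SIAM J. Algebraic Discrete Methods} 7, 1986.
\bibitem{lototsky} S. Lototsky, R. Mikulevicius and B. L. Rozovskii. Nonlinear filtering revisited: a spectral approach. \emph{SIAM J. Control Optim.} 35, 1997.
\bibitem{mehler} F. G. Mehler. Ueber die Entwicklung einer Function von beliebig vielen Variablen nach Laplaceschen Functionen h\"oherer Ordnung. \emph{J. Reine Angew. Math.} 66, 1866.
\bibitem{openai} OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.
\bibitem{uznanski} P. Uzna\'nski. Rectangular matrix multiplication from polynomial products. arXiv:2610.10494, 2026.
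\bibitem{valiant} L. G. Valiant. The complexity of enumeration and reliability problems. \emph{SIAM J. Comput.} 8, 1979.
\end{thebibliography}

\end{document}
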